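\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\begin{document}
\title{\Large\bf Complete damage in differential quasivariational inequalities with the Fr\'emond source, with an application to Irwin's criterion at the edge of a contact zone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: We study a system of a differential equation, a history-dependent quasivariational inequality and a parabolic variational inequality which describes viscoelastic contact with wear and damage. The damage is driven by the untruncated Fr\'emond source, whose singular term resists complete damage. We prove global unique solvability and then ask where this resistance fails. The answer is a fracture criterion of Irwin's type. The critical strain singularity is the inverse square root, and its critical amplitude is determined by an ordinary differential inequality in the polar angle. For the coupled planar system with vanishing internal length, the criterion involves only the undamaged solution. We also prove that the set of points which are ever completely damaged has zero Hausdorff measure for the gauge $r^{d-1}(\log\frac1r)^{1/2}$, and that the exponent $1/2$ is optimal.

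\section{Introduction}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain and let $I=[0,T]$. Let $V$ be a closed subspace of $H^1(\Omega;\R^d)$, $K_V\subset V$ a nonempty closed convex set, and $W$ a Banach space. Put $Y=H^1(\Omega)$, $Y_1=L^2(\Omega)$ and $K_Y=\{\eta\in Y:0\le\eta\le1\}$. We consider the following differential quasivariational inequalities (DQVIs): find $u:I\to V$ with $\dot u(t)\in K_V$, $w:I\to W$ and $\zeta:I\to K_Y$ such that
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot w=F(t,w,\dot u),\\[2pt]
\big\langle A(t,u)+\int_0^tB(t-s,u(s),\zeta(s))ds+C(t,\dot u),v-\dot u\big\rangle\\[2pt]
\qquad{}+j(t,w,\dot u,v)-j(t,w,\dot u,\dot u)\ge\langle f,v-\dot u\rangle,\quad\forall v\in K_V,\\[2pt]
\int_\Omega\dot\zeta(\eta-\zeta)+\kappa\int_\Omega\nabla\zeta\cdot\nabla(\eta-\zeta)\ge\int_\Omega\phi(E,\zeta)(\eta-\zeta),\quad\forall\eta\in K_Y,\\[2pt]
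u(0)=u_0,\quad w(0)=w_0,\quad\zeta(0)=\zeta_0.
\end{array}\right.
\end{equation}
Here $\zeta_0\in(0,1]$ is a constant and $\phi$ is the damage source of Fr\'emond and Nedjar \cite{FN95,FN96},
\begin{equation}\label{source}
\phi(E,\zeta)=\lambda_D\frac{1-\zeta}{\zeta}+\lambda_w-E,\qquad E=\tfrac12\lambda_E|\varepsilon(u)|^2,
\end{equation}
where $\varepsilon(u)$ is the linearized strain and $\kappa,\lambda_D,\lambda_E,\lambda_w>0$. The value $\zeta=1$ means sound material and $\zeta=0$ means complete damage.

If $\phi$ is replaced by a globally Lipschitz function and $j$ does not depend on $t$, then \eqref{sys} is the system of Chu, Chen, Huang and Xiao \cite{Chu}. They choose \eqref{source} in their contact model. However, \eqref{source} is Lipschitz neither in $\zeta$ nor in the strain, so their hypotheses exclude it.

Lipschitz sources are the usual assumption in contact problems with damage; see \cite{GOS,HJO} and the recent extension \cite{LTWY} to wear diffusion. Kuttler \cite{Ku} obtained local solutions of a related model, together with pointwise bounds on the damage. Sources quadratic in the strain are treated for other damage systems in \cite{RR,LRR}, and weak formulations which allow complete damage are given in \cite{BMR,HK}. These works concern solvability. Gradient damage models in which the stiffness degenerates are related to Griffith's theory through the energy \cite{AT,SM}. That mechanism is absent from the model of \cite{Chu}, where damage changes the stress only by a bounded memory term.

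The singular term in \eqref{source} raises a different question. It pushes $\zeta$ away from zero with unbounded force, while $E$, which is only integrable, pushes the other way. \emph{Can the material still be completely damaged, and if so, where and under what load?} The closest results known to us concern the rupture of thin films. Following Jiang and Lin \cite{JL}, Dupaigne, Ponce and Porretta \cite{DPP} and D\'avila and Ponce \cite{DP} showed that, if $\Delta z$ and $z^{-m}$ are integrable, then $\{z=0\}$ is null for the Hausdorff measure of dimension $d-2+\frac2{1+m}$. Finer results \cite{WZ} require more integrable data and a stationarity condition, and have the opposite sign in the singular term. None of these results gives a threshold for the load.

This paper answers the question in two parts.
\begin{itemize}
\item \emph{A fracture criterion.} Suppose that $E\approx h(\theta)/\rho$ in polar coordinates about a corner or an edge, as at a crack tip or at the edge of a flat contact \cite{GLS}. Let $G(h)$ be the supremum of the numbers $G$ for which $c''+c+G^2/c\le h$ has a positive solution. Complete damage requires $G(h)\ge\sqrt{\kappa\lambda_D}$. If $\lambda_w\le\lambda_D$ and the internal length $\ell=\sqrt{\kappa/\lambda_D}$ is small, the strict inequality is sufficient (Theorem \ref{t41}). For $d=2$ and $\ell\to0$, the profile $h$ can be taken from the undamaged problem (Theorem \ref{t42}). This is Irwin's criterion \cite{Ir}, with a critical stress intensity factor computed from \eqref{source}.
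\item \emph{The size of the damaged set.} The points which are completely damaged at some time form a null set for the gauge $r^{d-1}(\log\frac1r)^{s}$ with $s=\frac12$, and this fails for every $s>\frac12$ (Theorem \ref{t51}). In particular, they never make up a crack of positive length ($d=2$) or area ($d=3$). The proof improves the gauge of \cite{DPP,DP} by a logarithmic factor for every $m>0$.
\end{itemize}

Section 2 collects notation and two known lemmas. Section 3 proves unique solvability. Sections 4 and 5 contain the two main results, and Section 6 applies them to the contact problem of \cite{Chu}.

\section{Preliminaries}

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\langle\cdot,\cdot\rangle$ for the pairing of $V^*$ and $V$, and $\lesssim$ for an inequality up to a constant factor. We set
$$G_c=\sqrt{\kappa\lambda_D},\qquad\lambda_*=\max\{\lambda_D,\lambda_w\}.$$
For $x\in\overline\Omega$ let $\Omega_r(x)=\Omega\cap B_r(x)$, so that $|\Omega_r(x)|\gtrsim r^d$ for $r\le1$. Let $[z]_{x,r}$ be the mean of $z$ over $\Omega_r(x)$. We omit $x$ when $x=0$. For $z\ge0$ define
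$$Z(z)=\Big\{x\in\overline\Omega:\lim_{r\to0}[z]_{x,r}=0\Big\}.$$
A point is \emph{completely damaged} at time $t$ if it belongs to $Z(\zeta(t))$.

Differential equations and inequalities are understood weakly and include the Neumann condition. Thus, for $z\in Y$ and $\psi\in L^1(\Omega)$, the inequality $\Delta z\le\psi$ means that $-\int\nabla z\cdot\nabla\eta\le\int\psi\eta$ for all $0\le\eta\in Y\cap L^\infty(\Omega)$. It holds \emph{in $\Omega_R$} if this is true for those $\eta$ which vanish outside a compact subset of $B_R$.

Let $L(r)=\log(\e+1/r)$. We denote by $\mathcal H^{d-1,s}$ the Hausdorff measure with gauge $r^{d-1}L(r)^s$.

\begin{lemma}\label{heat}\cite{BH,GS}
The Neumann heat semigroup $P_\tau$ of $\Omega$ has a symmetric kernel $\mathsf p_\tau$ of mass one, continuous on $\overline\Omega\times\overline\Omega$. There is $C_\Omega$ such that, for $0<\tau\le1$,
$$C_\Omega^{-1}\tau^{-d/2}\e^{-C_\Omega|x-y|^2/\tau}\le\mathsf p_\tau(x,y)\le C_\Omega\tau^{-d/2}\e^{-|x-y|^2/(C_\Omega\tau)}.$$
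In particular, $\|P_\tau z\|_{q_2}\lesssim\min\{\tau,1\}^{-\frac d2(\frac1{q_1}-\frac1{q_2})}\|z\|_{q_1}$ for $1\le q_1\le q_2\le\infty$.
\end{lemma}

\begin{lemma}\label{qvi}\cite[Lemma 3.3]{LS}
Let $A_0:K_V\to V^*$ be Lipschitz and strongly monotone with constant $m_0$. Let $j_0:K_V\times K_V\to\R$ be convex and lower semicontinuous in its second variable, and suppose that, for some $\beta_0<m_0$,
$$j_0(u_1,v_2)-j_0(u_1,v_1)+j_0(u_2,v_1)-j_0(u_2,v_2)\le\beta_0\|u_1-u_2\|_V\|v_1-v_2\|_V.$$
Then for every $f_0\in V^*$ exactly one $u\in K_V$ satisfies $\langle A_0u-f_0,v-u\rangle+j_0(u,v)-j_0(u,u)\ge0$ for all $v\in K_V$.
\end{lemma}

\section{Unique solvability for DQVIs \eqref{sys}}

In Sections 3--5 we assume that $u_0\in V$, $w_0\in W$, $f\in C(I;V^*)$, and that the following conditions hold.
\begin{itemize}
\item[H(L):] The operators $A,C:I\times V\to V^*$, $B:I\times V\times Y_1\to V^*$ and $F:I\times W\times V\to W$ are continuous in $t$, and Lipschitz in the other variables uniformly in $t$.
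\item[H(C):] $\langle C(t,v_1)-C(t,v_2),v_1-v_2\rangle\ge m_C\|v_1-v_2\|_V^2$.
\item[H(j):] $j:I\times W\times V\times V\to\R$ is convex and lower semicontinuous in its last variable. There are $\alpha_0\ge0$, $\alpha_1\in[0,m_C)$ and a modulus of continuity $\varpi$ such that $j_i=j(t_i,w_i,u_i,\cdot)$ satisfy
\begin{align*}
j_1(v_2)-j_1(v_1)+j_2(v_1)-j_2(v_2)\le{}&\big(\alpha_0\|w_1-w_2\|_W+\alpha_1\|u_1-u_2\|_V\\
&+\varpi(|t_1-t_2|)(1+\|w_1\|_W+\|u_1\|_V)\big)\|v_1-v_2\|_V.
\end{align*}
\end{itemize}
Let $\mathcal Y$ be the set of $\zeta\in H^1(I;Y_1)\cap L^\infty(I;Y)$ with $0\le\zeta\le1$ and $1/\zeta\in L^1(\Omega\times I)$. Such a function is weakly continuous from $I$ to $Y$. The damage inequality is required for a.e.\ $t$. The \emph{undamaged problem} consists of the relations for $u$ and $w$ in \eqref{sys}, with $\zeta\equiv1$.

\begin{theorem}\label{t31}
DQVIs \eqref{sys} have a unique solution $(u,w,\zeta)\in C^1(I;V)\times C^1(I;W)\times\mathcal Y$. The undamaged problem has a unique solution $(u^\circ,w^\circ)$, and
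\begin{equation}\label{undam}
\|u-u^\circ\|_{C^1(I;V)}\lesssim\int_0^T\|1-\zeta(s)\|_2\,ds
\end{equation}
with a constant independent of $\kappa,\lambda_D,\lambda_w$.
\end{theorem}

The proof uses two lemmas, in the spirit of the $L^1$ theory of Brezis and Strauss \cite{BS}.

\begin{lemma}\label{stat}
Let $\psi\in L^1(\Omega)$ and $\psi\ge\lambda_D/\zeta_0$. Then there is $z\in Y$ with $0\le z\le\zeta_0$, $1/z\in L^1(\Omega)$ and $\kappa\Delta z+\lambda_D/z=\psi$.
\end{lemma}
\begin{proof}
For $n\ge\lambda_D/\zeta_0$ replace $\psi$ by $\psi_n=\min\{\psi,n\}$. The constants $\lambda_D/n\le\zeta_0$ are a subsolution and a supersolution, so there is a solution $z_n$ between them. Testing the difference of two equations with $(z_{n+1}-z_n)_+$ gives $z_{n+1}\le z_n$. Testing with $1$ and with $z_n$ gives $\lambda_D\int1/z_n\le\|\psi\|_1$ and $\kappa\|\nabla z_n\|_2^2\le\lambda_D|\Omega|$. We pass to the limit weakly in $Y$, and by monotone convergence in $1/z_n$.
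\end{proof}

\begin{problem}\label{aux}
Given $0\le E\in C^1(I;L^1(\Omega))$, find $\zeta\in\mathcal Y$ which satisfies the damage inequality in \eqref{sys} and $\zeta(0)=\zeta_0$.
\end{problem}

For $q\in C(I;L^1(\Omega))$ put $(\mathcal Rq)(t)=\int_0^t\e^{-\lambda_D(t-s)}P_{\kappa(t-s)}q(s)\,ds$.

\begin{lemma}\label{dam}
Problem \ref{aux} has a unique solution $\zeta=\zeta_E$. It has the following properties.
\begin{itemize}
\item[(a)] $|\zeta_{E_1}-\zeta_{E_2}|\le\mathcal R|E_1-E_2|$.
\item[(b)] $\zeta(t)\ge z$ for all $t$, where $z$ is given by Lemma \ref{stat} with $\psi=E(0)+\int_0^T|\dot E|\,ds+\lambda_D/\zeta_0$.
\item[(c)] $\dot\zeta-\kappa\Delta\zeta\le\lambda_*/\zeta-E$ for a.e.\ $t$.
\item[(d)] $\kappa\Delta\zeta+\lambda_D/\zeta\le E+\mathcal R|\dot E|+\lambda_D/\zeta_0+\lambda_w$ for every $t$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\phi$ is decreasing in $\zeta$, uniqueness follows by testing the inequality for each of two solutions with the other.

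For $n\ge\lambda_D/\zeta_0$ let $E^n=\min\{E,n\}$ and $s_n=\lambda_D/(n+\lambda_D)$. Define $g_n(s)=\phi(0,s)-n(s-1)_+$ for $s\ge s_n$, and extend it to $s<s_n$ with slope $-\lambda_D$. Then $g_n$ is Lipschitz and $g_n'\le-\lambda_D$. Let $\zeta_n\in H^1(I;Y_1)\cap C(I;Y)$ solve
\begin{equation}\label{appr}
\dot\zeta_n-\kappa\Delta\zeta_n=g_n(\zeta_n)-E^n,\qquad\zeta_n(0)=\zeta_0.
\end{equation}
Comparison with functions independent of $x$ gives
\begin{equation}\label{bounds}
s_n\le\zeta_n\le1+\lambda_w/n,\qquad\zeta_n(t)\le\zeta_0+t\,\phi(0,\zeta_0).
\end{equation}
Hence $\xi_n=n(\zeta_n-1)_+$ lies in $[0,\lambda_w]$, and the right side of \eqref{appr} is at least $\lambda_D/\zeta_n-\psi$. Subtracting the equation for $z$ and testing with $(z-\zeta_n)_+$, we get $\zeta_n\ge z$.

Next we test \eqref{appr} with $\dot\zeta_n$. We have $\int_{\zeta_0}^sg_n\le\phi(0,\zeta_0)(s-\zeta_0)$. The term $\int_0^t\int_\Omega E^n\dot\zeta_n$ is bounded, by integration by parts in time and $|\dot E^n|\le|\dot E|$. So $\zeta_n$ is bounded in $H^1(I;Y_1)\cap L^\infty(I;Y)$. Along a subsequence, $\zeta_n\to\zeta$ in $C(I;Y_1)$ and $\xi_n\to\xi$ weakly$^*$ in $L^\infty$. Also $1/\zeta_n\to1/\zeta$ in $L^1(\Omega\times I)$, because $1/\zeta_n\le1/z$. Thus $\zeta\in\mathcal Y$ and
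\begin{equation}\label{eq}
\dot\zeta-\kappa\Delta\zeta+\xi=\phi(E,\zeta),\qquad0\le\xi\le\lambda_w,\qquad\xi(1-\zeta)=0.
\end{equation}
This proves existence, (b) and (c). By uniqueness the whole sequence converges.

The difference $y$ of two solutions of the equation in \eqref{appr}, with data $E_1$ and $E_2$, satisfies $\dot y-\kappa\Delta y+by=E_2^n-E_1^n$ with a bounded coefficient $b\ge\lambda_D$. The maximum principle gives $y\le\|y(0)_+\|_\infty+\mathcal R|E_1-E_2|$, and (a) follows. Apply the same bound to $y=\zeta_n(\cdot+\tau)-\zeta_n$, use \eqref{bounds} and let $n\to\infty$. Dividing by $\tau\to0$, we obtain $\dot\zeta\le\phi(0,\zeta_0)+\mathcal R|\dot E|$. With \eqref{eq} this gives (d) for a.e.\ $t$. It extends to every $t$, since $\zeta$ is weakly continuous in $Y$, and $1/\zeta$, $E$ and $\mathcal R|\dot E|$ are continuous in $L^1(\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t31}]
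Let $v\in C(I;V)$ and $\zeta\in C(I;Y_1)$. Put $u_v=u_0+\int_0^tv$, and let $w_v$ solve $\dot w=F(t,w,v)$, $w(0)=w_0$. Insert $u_v,w_v,\zeta$ for $u,w,\zeta$ in the quasivariational inequality of \eqref{sys}. By Lemma \ref{qvi} it determines a unique velocity $\Lambda(v,\zeta)(t)\in K_V$. Test two such inequalities with each other's solutions and use H(L), H(C) and H(j). This shows that $\Lambda(v,\zeta)$ is continuous in $t$ and that
\begin{equation}\label{lam}
\|\Lambda(v_1,\zeta_1)(t)-\Lambda(v_2,\zeta_2)(t)\|_V\lesssim\int_0^t\big(\|v_1-v_2\|_V+\|\zeta_1-\zeta_2\|_2\big)ds.
\end{equation}
So a power of $\Lambda(\cdot,1)$ is a contraction, which settles the undamaged problem.

Let $\zeta_v$ solve Problem \ref{aux} with $E_v=\frac12\lambda_E|\varepsilon(u_v)|^2$. Solutions of \eqref{sys} correspond to fixed points of $\mathcal Tv=\Lambda(v,\zeta_v)$. Since $0\le\zeta_v\le1$, \eqref{lam} gives $\|\mathcal Tv(t)\|_V\le C_0(1+\int_0^t\|v\|_V)$. Hence the closed set $\mathcal X=\{v:\|v(t)\|_V\le C_0\e^{C_0t}\text{ on }I\}$ is invariant and contains every fixed point. For $v_1,v_2\in\mathcal X$, Lemmas \ref{dam}(a) and \ref{heat} give
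$$\|\zeta_{v_1}(t)-\zeta_{v_2}(t)\|_2\lesssim\int_0^t(t-s)^{-d/4}\|E_{v_1}(s)-E_{v_2}(s)\|_1ds\lesssim\int_0^t\|v_1-v_2\|_Vds,$$
because $d<4$. Thus a power of $\mathcal T$ is a contraction on $\mathcal X$. Finally, \eqref{undam} follows from \eqref{lam} and Gronwall's inequality.
\end{proof}

\section{A criterion for complete damage}

A point of $\overline\Omega$ is a \emph{wedge point} if, in suitable Cartesian coordinates centred there, $\Omega$ coincides in a ball $B_{R_0}$, $R_0\le1$, with the wedge
$$\mathcal W=\{x:\theta\in\Theta\},\qquad(x_1,x_2)=(\rho\cos\theta,\rho\sin\theta).$$
Here $\Theta=(0,\theta_0)$ with $\theta_0<2\pi$, or else $\Theta=\R/2\pi\mathbb Z$ and $\mathcal W=\R^d$. Interior points are wedge points. So are all points of a polygon, and all points of a polyhedron other than its vertices. In this section the origin is a wedge point.

For $0\le h\in L^\infty(\Theta)$, let $G(h)$ be the supremum of all $G\ge0$ for which some $c\in H^1(\Theta)$ satisfies
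\begin{equation}\label{ode}
c''+c+\frac{G^2}{c}\le h,\qquad\inf c>0.
\end{equation}
The inequality is tested with all $0\le\varphi\in H^1(\Theta)$. We put $G(h)=0$ if there is no such $G$. The functional $G$ is nondecreasing, and $G(sh)=sG(h)$ for $s>0$. Testing with $\varphi=1$ shows that $G(h)$ is at most half the mean of $h$. Equality holds for constant $h$, with $c=h/2$.

\begin{theorem}\label{t41}
Let $\zeta$ solve Problem \ref{aux}; in particular, $\zeta$ and $E$ may come from \eqref{sys}. Let $t\in(0,T]$ and $0\le h\in L^\infty(\Theta)$.
\begin{itemize}
\item[(i)] If $0\in Z(\zeta(t))$, then $\limsup_{r\to0}r[E(t)]_r\ge2dG_c/\sqrt{d-1}$.
\item[(ii)] If $0\in Z(\zeta(t))$ and $r[(E(t)-h/\rho)_+]_r\to0$ as $r\to0$, then $G(h)\ge G_c$.
\item[(iii)] Let $0<G_*<G(h)$. There are $N,\epsilon,C_1>0$, depending only on $h$, $G_*$ and $\Omega$, with the following property. Suppose that $\kappa\lambda_*\le G_*^2$, $N\kappa<R_0$, $N^2\kappa\le t$, $r_0\ge0$ and
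\begin{equation}\label{low}
r[(h/\rho-E(s))_+]_r\le\epsilon\quad\text{whenever }r_0<r\le N\kappa,\ \ t-r^2/\kappa\le s\le t.
\end{equation}
Then $\zeta(x,t)\le C_1(|x|+r_0)/\kappa$ a.e.\ in $\Omega$. In particular, $0\in Z(\zeta(t))$ if $r_0=0$.
\end{itemize}
\end{theorem}

By (i), a wedge point near which $\varepsilon(u(t))\in L^{2d}$ is not completely damaged, whatever the load. Theorem \ref{t41} refers to the strain of the damaged body. The next theorem replaces it by the strain of the undamaged body, as in linear fracture mechanics.

\begin{theorem}\label{t42}
Let $d=2$. Fix $G_c$, $\lambda_E$, $\zeta_0$ and the data of the undamaged problem. For $\ell>0$ let $(u_\ell,w_\ell,\zeta_\ell)$ solve \eqref{sys} with
$$\kappa=G_c\ell,\qquad\lambda_D=G_c/\ell,\qquad0<\lambda_w\le\lambda_D.$$
Let $t\in(0,T]$ and $E^\circ=\frac12\lambda_E|\varepsilon(u^\circ)|^2$. Suppose that $r[\,|E^\circ(t)-h/\rho|\,]_r\to0$ as $r\to0$, where $0\le h\in L^\infty(\Theta)$. Then, as $\ell\to0$, the functions $z_\ell(x)=\zeta_\ell(\ell x,t)$ are relatively compact in $L^2$ on bounded subsets of $\mathcal W$, and every limit $z$ has the following properties.
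\begin{itemize}
\item[(i)] If $G(h)<G_c$, then $0\notin Z(z)$.
\item[(ii)] If $G(h)>G_c$, then $z(x)\lesssim|x|$, and so $0\in Z(z)$.
\end{itemize}
\end{theorem}

We begin with a stationary lemma. Its second part extracts a solution of \eqref{ode} by averaging $z/\rho$ over many scales.

\begin{lemma}\label{ell}
Let $0<R\le R_0$. Let $0\le z\in H^1(\Omega_R)\cap L^\infty(\Omega_R)$ and $1/z,\psi\in L^1(\Omega_R)$. Suppose that $\Delta z+G_c^2/z\le\psi$ in $\Omega_R$ and $0\in Z(z)$.
\begin{itemize}
\item[(a)] $\limsup_{r\to0}r[\psi]_r\ge2dG_c/\sqrt{d-1}$. If this upper limit is finite, then $[z]_r\lesssim r$.
\item[(b)] If $r[(\psi-h/\rho)_+]_r\to0$, then $G(h)\ge G_c$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose that $r[\psi]_r\le d\vartheta$ for $r<r_1$, with $\vartheta>0$. Let $\bar z(r)$ be the mean of $z$ over $\Omega\cap\partial B_r$. It is locally absolutely continuous, and $\liminf_{r\to0}\bar z(r)=0$. Radial test functions and Jensen's inequality give
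$$\bar z'(r)+G_c^2r^{1-d}\int_0^r\frac{s^{d-1}}{\bar z(s)}\,ds\le\vartheta\quad\text{for a.e. }r<r_1.$$
Hence $a=\sup_{r<r_1}\bar z(r)/r$ lies in $(0,\vartheta]$. Inserting $\bar z(s)\le as$ and integrating again, we find $a\le\vartheta-G_c^2/((d-1)a)$. So $\vartheta\ge2G_c/\sqrt{d-1}$.

(b) Put $q=(\psi-h/\rho)_+$. By (a), $[z]_r\lesssim r$. Write $dx=\rho\,d\theta\,d\varsigma$, where $d\varsigma=d\rho$ if $d=2$ and $d\varsigma=d\rho\,dx_3$ if $d=3$. Take $0\le\chi\in C_c^\infty(1,2)$ and, for large $n$, set
$$\Psi_n=\frac{\rho}{|x|^d}\cdot\frac1n\chi\Big(\frac1n\log\frac1{|x|}\Big).$$
The integral $\int\Psi_nd\varsigma$ does not depend on $n$, and we normalize it to be $1$. The function $\rho|x|^{-d}\cos\theta$ is harmonic, so $\Delta(\rho|x|^{-d})=\rho^{-1}|x|^{-d}$. Therefore
$$\Delta\Psi_n=\rho^{-2}\Psi_n+R_n,\qquad|R_n|\lesssim n^{-2}|x|^{-d-1},\qquad\Psi_n\lesssim n^{-1}|x|^{1-d}.$$
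These functions are supported in $\e^{-2n}<|x|<\e^{-n}$. Summing over $O(n)$ dyadic shells gives
\begin{equation}\label{err}
\int_\Omega\big(z|R_n|+q\Psi_n\big)dx\lesssim\frac1n+\sup_{r\le\e^{-n}}r[q]_r\to0.
\end{equation}

Define $c_n(\theta)=\int(z/\rho)\Psi_nd\varsigma$. It belongs to $H^1(\Theta)$, because $|\partial_\theta z|\le\rho|\nabla z|$ and $\int\Psi_n^2\rho^{-1}d\varsigma<\infty$. Take the test function $\eta=\varphi(\theta)\Psi_n$, with $\varphi\ge0$ Lipschitz, and integrate by parts in the variables other than $\theta$. There is no contribution from $\rho=0$, since $z$ and $\nabla\Psi_n$ are bounded. We obtain
$$-\int_\Omega\nabla z\cdot\nabla\eta\,dx=\int_\Theta(-c_n'\varphi'+c_n\varphi)\,d\theta+\int_\Omega\varphi zR_n\,dx.$$
Also $\int_\Omega h\eta/\rho\,dx=\int_\Theta h\varphi\,d\theta$. Jensen's inequality for the probability measure $\Psi_nd\varsigma$ gives $\int_\Omega\eta/z\,dx\ge\int_\Theta\varphi/c_n\,d\theta$. By \eqref{err},
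$$c_n''+c_n+G_c^2/c_n\le h+\omega_n,\qquad\|\omega_n\|_{L^1(\Theta)}\to0.$$

By density we may test this with any $0\le\varphi\in H^1(\Theta)$. The choice $\varphi=1$ bounds $c_n$ and $1/c_n$ in $L^1$. The choice $\varphi=\sup c_n-c_n$ gives $\|c_n'\|_{L^2}^2\lesssim\operatorname{osc}c_n\lesssim\|c_n'\|_{L^2}$. So a subsequence converges to some $c\ge0$, uniformly and weakly in $H^1(\Theta)$. By Fatou's lemma, $1/c\in L^1$ and $c''+c+G_c^2/c\le h$. Finally, testing with $(c_0-c)_+$, where $c_0=G_c^2/(1+\|h\|_{L^\infty})$, gives $c\ge c_0$.
\end{proof}

The next lemma shows that the time derivative does not affect the threshold.

\begin{lemma}\label{negl}
Let $\omega(k)=\sup_{s\in I}\|(|\dot E(s)|-k)_+\|_1$. For all $k>0$ and $t\in I$,
\begin{equation}\label{Rest}
\int_{\Omega_r}(\mathcal R|\dot E|)(t)\,dx\le\frac{k|\Omega_r|+\omega(k)}{\lambda_D}.
\end{equation}
Moreover, $r[(\mathcal R|\dot E|)(t)]_r\to0$ as $r\to0$.
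\end{lemma}
\begin{proof}
By the symmetry of $P_\tau$, the left side of \eqref{Rest} is at most
$$\frac{k|\Omega_r|}{\lambda_D}+\omega(k)\int_0^T\e^{-\lambda_Ds}\|P_{\kappa s}1_{\Omega_r}\|_\infty\,ds.$$
This gives \eqref{Rest}. For fixed parameters the last integral is $\lesssim\int_0^T\min\{1,r^ds^{-d/2}\}ds\lesssim r^{d-1}$, since $d\le3$. So the upper limit of $r[(\mathcal R|\dot E|)(t)]_r$ is $\lesssim\omega(k)$. As $\dot E(I)$ is compact in $L^1(\Omega)$, $\omega(k)\to0$ when $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t41}]
Parts (i) and (ii) follow from Lemma \ref{ell} with $z=\kappa\zeta(t)$, by Lemmas \ref{dam}(d) and \ref{negl}.

For (iii) we iterate a barrier argument of the kind used for nondegeneracy in the obstacle problem \cite{Ca}. Choose $G>G_*$ and $c$ satisfying \eqref{ode}, and put
$$z_*=\rho\,c(\theta)/\kappa,\qquad\gamma=(G^2-G_*^2)/\sup c,\qquad q=(h/\rho-E)_+.$$
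Integration by parts in $\rho$ gives $\kappa\Delta z_*\le(h-G^2/c)/\rho$ in $\Omega_{R_0}$. Where $\zeta>z_*$ we have $\lambda_*/\zeta\le G_*^2/(\rho c)$. So Lemma \ref{dam}(c) yields, for a.e.\ time,
\begin{equation}\label{sub}
\int\dot\zeta y+\kappa\int\nabla(\zeta-z_*)\cdot\nabla y\le\int\Big(q-\frac\gamma\rho\Big)y
\end{equation}
for every test function $y\ge0$ in $\Omega_{R_0}$ which vanishes on $\{\zeta\le z_*\}$.

Fix a smooth function $\chi:\R^d\times(-\infty,0]\to[0,1]$, radial in $x$. We require $\chi=0$ if $|x|\le\frac12$ and $s\ge-\frac14$, and $\chi=1$ if $|x|\ge\frac34$ or $s\le-1$. Let $N=\gamma^{-1}\sup|\partial_s\chi-\Delta\chi|$. Consider the statement
\begin{equation}\label{ind}
\zeta\le z_*+\frac r{N\kappa}\quad\text{on }Q_r=\Omega_r\times[t-r^2/\kappa,t].
\end{equation}
It is true for $r=N\kappa$, since $\zeta\le1$. We show that, if it holds for some $r\in(r_0,N\kappa]$, then it holds for $r/2$. Define
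$$\beta(x,s)=\frac r{N\kappa}\chi\Big(\frac xr,\frac{\kappa(s-t)}{r^2}\Big),\qquad v(s)=\int_{t-r^2/\kappa}^sP_{\kappa(s-\tau)}\big(q(\tau)1_{\Omega_r}\big)d\tau.$$
On $Q_r$ we have $|\dot\beta-\kappa\Delta\beta|\le\gamma/r\le\gamma/\rho$. The normal derivative of $\beta$ vanishes on the faces of the wedge.

Since $q\le h/\rho$, we have $[(rq)^{15/8}]_r\lesssim1$. Interpolation with \eqref{low} gives $\|q(\tau)1_{\Omega_r}\|_{7/4}\lesssim\epsilon^{4/49}r^{4d/7-1}$. As $2d/7<1$, Lemma \ref{heat} yields
$$0\le v\lesssim\epsilon^{4/49}r^{4d/7-1}\int_0^{r^2/\kappa}(\kappa\tau)^{-2d/7}d\tau\lesssim\epsilon^{4/49}\,\frac r\kappa.$$
The constants depend only on $h$ and $\Omega$. We fix $\epsilon$ so that $v\le r/(2N\kappa)$. Since $L^{7/4}(\Omega)\subset Y^*$, the function $v$ is an energy solution of $\dot v-\kappa\Delta v=q1_{\Omega_r}$.

By \eqref{ind}, the function $y=(\zeta-z_*-\beta-v)_+$ on $Q_r$ vanishes for $|x|\ge3r/4$ and at the initial time. Extend it by zero and use it in \eqref{sub}. Subtracting the relations for $\beta$ and $v$, we get $\frac12\frac d{ds}\|y\|_2^2+\kappa\|\nabla y\|_2^2\le0$. So $y=0$. As $\beta=0$ on $Q_{r/2}$, this proves \eqref{ind} for $r/2$.

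For $0<|x|<N\kappa$ we halve $r$ until $r\le2|x|$ or $r\le r_0$. This gives $\zeta(x,t)\le z_*(x)+(2|x|+r_0)/(N\kappa)$. For $|x|\ge N\kappa$ we use $\zeta\le1$. Thus (iii) holds with $C_1=\sup c+2/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t42}]
Put $E_\ell=\frac12\lambda_E|\varepsilon(u_\ell)|^2$. Constants below do not depend on $\ell$.

\emph{Step 1: the damage has little effect on the displacement.} Let $y_\ell=1-\zeta_\ell$ and $b_\ell=\int_\Omega E_\ell y_\ell$. The choice $\eta=1$ in \eqref{sys} gives $\frac12\frac d{ds}\|y_\ell\|_2^2+\lambda_D\|y_\ell\|_2^2\le b_\ell$. Hence
$$\|y_\ell(s)\|_2^2\le|\Omega|\e^{-2\lambda_Ds}+2\int_0^s\e^{-2\lambda_D(s-\tau)}b_\ell(\tau)\,d\tau.$$
By \eqref{undam} and the Cauchy--Schwarz inequality,
\begin{equation}\label{half}
\|u_\ell-u^\circ\|_{C^1(I;V)}\lesssim\int_0^T\|y_\ell\|_2\,ds\lesssim\ell+\Big(\ell\int_0^Tb_\ell\,ds\Big)^{1/2}.
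\end{equation}
The first inequality shows that $b_\ell$ is bounded. Therefore $y_\ell\to0$ in measure and $E_\ell\to E^\circ$ in $C^1(I;L^1(\Omega))$. Since $0\le y_\ell\le1$, it follows that $\int_0^Tb_\ell\to0$. So the left side of \eqref{half} is $o(\ell^{1/2})$.

Fix $a>0$. For $t-a\ell\le s\le t$ we now have $\|u_\ell(s)-u^\circ(t)\|_V=o(\ell^{1/2})$. The hypothesis on $E^\circ$ gives $\|\varepsilon(u^\circ(t))\|_{L^2(\Omega_{a\ell})}=O(\ell^{1/2})$. Consequently
\begin{equation}\label{close}
\sup_{t-a\ell\le s\le t}\int_{\Omega_{a\ell}}|E_\ell(s)-h/\rho|\,dx=o(\ell).
\end{equation}

\emph{Step 2: compactness and part (i).} Rescaling Lemma \ref{dam}(d) gives, in $\mathcal W\cap B_a$,
$$G_c\Big(\Delta z_\ell+\frac1{z_\ell}\Big)\le\ell\big(E_\ell+\mathcal R|\dot E_\ell|\big)(\ell x,t)+\frac{2G_c}{\zeta_0}.$$
The right side tends to $h/\rho+2G_c/\zeta_0$ in $L^1(\mathcal W\cap B_a)$. For the first term this is \eqref{close}. For the second it follows from \eqref{Rest} and $\dot E_\ell\to\dot E^\circ$ in $C(I;L^1(\Omega))$, on letting first $\ell\to0$ and then $k\to\infty$.

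Testing with $\eta^2(1-z_\ell)$, where $\eta$ is a smooth cutoff, bounds $z_\ell$ in $H^1$ on bounded sets. This gives compactness. By Fatou's lemma, for every limit $z$ the function $1/z$ is integrable on bounded sets and $G_c(\Delta z+1/z)\le h/\rho+2G_c/\zeta_0$. Lemma \ref{ell}(b), applied to $G_cz$, proves (i).

\emph{Step 3: part (ii).} Apply Theorem \ref{t41}(iii) with $G_*=G_c$ and $r_0=\delta\ell$, where $\delta>0$. By \eqref{close}, its hypotheses hold for all small $\ell$. Hence $z(x)\le C_1(|x|+\delta)/G_c$. Let $\delta\to0$.
\end{proof}

\begin{remark}
The case $G(h)=G_c$ is not decided here. If $\lambda_w>\lambda_D$, Theorem \ref{t41} also leaves open the range $G_c<G(h)\le\sqrt{\kappa\lambda_w}$.
\end{remark}

\section{The size of the completely damaged set}

\begin{theorem}\label{t51}
\begin{itemize}
\item[(i)] Every solution of Problem \ref{aux}, and hence of \eqref{sys}, satisfies
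$$\mathcal H^{d-1,1/2}\Big(\bigcup_{t\in I}Z(\zeta(t))\Big)=0.$$
\item[(ii)] There are $u_*\in H_0^1(\Omega;\R^d)$ and a compact set $S\subset\Omega$ with the following properties. First, $\mathcal H^{d-1,s}(S)=\infty$ for every $s>\frac12$. Second, $S\subset Z(\zeta_E(T))$ whenever $E(t)\ge\frac12\lambda_E|\varepsilon(u_*)|^2$ for all $t\in I$.
\end{itemize}
\end{theorem}

Theorem \ref{t61} below realizes (ii) in a contact problem. We need two lemmas.

\begin{lemma}\label{gauge}
Let $m>0$ and $0\le z\in Y\cap L^\infty(\Omega)$. Suppose that $z^{-m}\in L^1(\Omega)$ and $\Delta z\le\psi\in L^1(\Omega)$. Then $Z(z)$ has zero Hausdorff measure for the gauge
$$\mathfrak g(r)=r^{d-2}b(r),\qquad b(r)=\big(r^2L(r)\big)^{1/(1+m)}.$$
\end{lemma}
\begin{proof}
The function $b$ is increasing, $\mathfrak g(ar)\le a^d\mathfrak g(r)$ for $a\ge1$, and $\int_0^rb(s)\frac{ds}s\lesssim b(r)$. It suffices to prove that the Hausdorff content $\mathcal H^{\mathfrak g}_\infty(Z(z))$ vanishes. Let $Z_M$ be the set of $x\in Z(z)$ such that $\int_{\Omega_r(x)}|\psi|\le M\mathfrak g(r)$ for all $r>0$. Vitali's covering lemma gives $\mathcal H^{\mathfrak g}_\infty(Z(z)\setminus Z_M)\lesssim\|\psi\|_1/M$. So it is enough to show that $\mathcal H^{\mathfrak g}_\infty(Z_M)=0$ for each $M$.

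Let $x\in Z_M$. Test $\Delta z\le\psi$ with $\mathsf p_\tau(x,\cdot)$ and sum the upper bound of Lemma \ref{heat} over dyadic shells. This gives
$$\partial_\tau P_\tau z(x)\le P_\tau|\psi|(x)\lesssim Mb(\sqrt\tau)/\tau,\qquad0<\tau\le1.$$
The same upper bound and $x\in Z(z)$ show that $P_\tau z(x)\to0$ as $\tau\to0$. By the lower bound, $[z]_{x,r}\lesssim P_{r^2}z(x)$. Hence $[z]_{x,r}\le C_Mb(r)$ for $r\le1$, with $C_M$ independent of $x$. Thus $z\le2C_Mb(r)$ on at least half of $\Omega_r(x)$.

Suppose that $\mathcal H^{\mathfrak g}_\infty(Z_M)>0$. A maximal $2r$-separated subset of $Z_M$ then has $\gtrsim1/\mathfrak g(r)$ points, and the corresponding sets $\Omega_r(x)$ are disjoint. Therefore
$$|\{z\le2C_Mb(r)\}|\gtrsim\frac{r^d}{\mathfrak g(r)}=\frac{b(r)^m}{L(r)}.$$
It follows that $|\{z\le s\}|\gtrsim s^m/\log(1/s)$ for small $s$. Then $\int z^{-m}=m\int_0^\infty|\{z\le s\}|s^{-m-1}ds=\infty$, a contradiction.
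\end{proof}

\begin{lemma}\label{cantor}
There is a continuous function $0\le z\in Y$ with $\Delta z,1/z\in L^1(\Omega)$ whose zero set $S$ is compact and satisfies $\mathcal H^{d-1,s}(S)=\infty$ for all $s>\frac12$. Moreover, $\Delta z$ and $1/z$ are continuous on an open set of full measure.
\end{lemma}
\begin{proof}
\emph{The set.} Put $n=d-1$. For $k\ge1$ let $i_k=4+\lceil4^{nk}k^{-4}\rceil$ and $\delta_k=2^{-i_k}\delta_{k-1}$. Let $S_0$ be a closed $n$-dimensional cube of side $\delta_0\le1$ whose $\delta_0$-neighbourhood in $\R^d$ lies in $\Omega$. To obtain $S_{k+1}$, divide each cube of $S_k$ into cubes of side $2\delta_{k+1}$, and keep in each of them the concentric closed cube of side $\delta_{k+1}$. The cubes of $S_k$ are at least $\delta_k$ apart, and their total $n$-dimensional measure is $2^{-nk}\delta_0^n$. Let $S=\bigcap S_k$.

Let $\mathfrak m$ be the probability measure on $S$ which gives equal mass to the cubes of each generation. If $\delta_{k+1}\le r<\delta_k$, a ball of radius $r$ meets $\lesssim(r/\delta_{k+1})^n$ cubes of $S_{k+1}$, so its mass is $\lesssim2^{nk}r^n$. Also $L(r)\gtrsim4^{nk}k^{-4}$. For $s>\frac12$ we get
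$$\sup_x\frac{\mathfrak m(B_r(x))}{r^nL(r)^s}\lesssim k^{4s}2^{nk(1-2s)}\to0.$$
The mass distribution principle gives $\mathcal H^{d-1,s}(S)=\infty$.

\emph{The function.} Let $\varrho_k=\operatorname{dist}(\cdot,S_k)$. Define $\Phi_k\in C^{1,1}[0,\infty)$ by $\Phi_k(0)=0$ and
$$\Phi_k'=0\ \text{ on }[0,\delta_{k+1}]\cup[\delta_k/3,\infty),\qquad\Phi_k'=1\ \text{ on }[2\delta_{k+1},\delta_k/4],$$
with $\Phi_k'$ affine on the two remaining intervals. Set
$$z=\sum_{k\ge0}a_k\Phi_k(\varrho_k),\qquad a_k=2^{nk}(k+1)^{-2}.$$
We have $0\le\Phi_k\le\delta_k\le32^{-k}$ and $\|\nabla\Phi_k(\varrho_k)\|_2^2\lesssim2^{-nk}\delta_k$. So the series converges uniformly and in $Y$. Its sum vanishes on $S$ and is constant near $\partial\Omega$.

On each component of $\{\varrho_k<\delta_k/2\}$, the function $\varrho_k$ is the distance to a single cube, so it is convex. The level sets $\{\varrho_k=\tau\}$, $0<\tau<\delta_k/2$, have area $\lesssim2^{-nk}$. The function
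$$\Delta\Phi_k(\varrho_k)=\Phi_k''(\varrho_k)+\Phi_k'(\varrho_k)\Delta\varrho_k$$
has integral zero, and its second term is nonnegative. By the coarea formula, $\|\Delta\Phi_k(\varrho_k)\|_1\le2\|\Phi_k''(\varrho_k)\|_1\lesssim2^{-nk}$. Hence $\Delta z\in L^1(\Omega)$.

On $\{\varrho_0>\delta_0/4\}$ we have $z\ge\delta_0/8$. Every other point outside $S$ lies in one of the sets $D_k=\{\varrho_k\le\delta_k/4,\ \varrho_{k+1}>\delta_{k+1}/4\}$. On $D_k$,
$$z\ge a_k(\varrho_k-2\delta_{k+1})_++a_{k+1}\delta_{k+1}/8\gtrsim a_k(\varrho_k+\delta_{k+1}).$$
So $z>0$ outside $S$, and the coarea formula gives $\int_{D_k}1/z\lesssim2^{-nk}i_{k+1}/a_k\lesssim(k+1)^{-2}$. Thus $1/z\in L^1(\Omega)$.

Near a point outside $S$ only finitely many terms of the series are nonconstant. The Laplacian of each is continuous off finitely many hypersurfaces. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t51}]
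(i) The function $z$ of Lemma \ref{dam}(b) satisfies $Z(\zeta(t))\subset Z(z)$ for every $t$. Apply Lemma \ref{gauge} with $m=1$.

(ii) Take $z$ and $S$ from Lemma \ref{cantor}, and put $E_*=\kappa|\Delta z|+\lambda_*/z+1/T\in L^1(\Omega)$. Suppose that $E\ge E_*$, and test Lemma \ref{dam}(c) with $y=(\zeta-z-1+t/T)_+$. Since $\zeta>z$ where $y>0$, we get $\frac d{dt}\|y\|_2^2\le0$. As $y(0)=0$, it follows that $\zeta(T)\le z$. Hence $S\subset Z(\zeta(T))$.

It remains to dominate $E_*$ by a strain energy. By Vitali's theorem, almost all of $\Omega$ is covered by disjoint balls $B^i=B_{r_i}(x_i)\subset\Omega$ on each of which $E_*$ oscillates by at most $1$. With $\mathbf e_1$ the first basis vector, put
$$u_*=\sum_ib_i\,(r_i-|x-x_i|)_+\,\mathbf e_1,\qquad b_i^2=\frac4{\lambda_E}\sup_{B^i}E_*.$$
Then $\sum b_i^2|B^i|<\infty$, so $u_*\in H_0^1(\Omega;\R^d)$. On $B^i$ we have $|\varepsilon(u_*)|^2\ge b_i^2/2$, so $\frac12\lambda_E|\varepsilon(u_*)|^2\ge E_*$ a.e.
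\end{proof}

\section{An application to a viscoelastic frictional contact problem}

Let $\partial\Omega$ be divided into disjoint measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$, with $\operatorname{meas}\Gamma_1>0$. The body is clamped on $\Gamma_1$ and loaded on $\Gamma_2$. On $\Gamma_3$ it touches a foundation which slides in the direction $-n^*(t)$. The subscripts $\nu$ and $\tau$ denote normal and tangential components. The contact model of \cite{Chu} is as follows.

\begin{problem}\label{contact}
Find a displacement $u$, a stress $\sigma$, a damage field $\zeta$ and a wear function $w$ such that $u(0)=u_0$, $w(0)=0$, $\zeta(0)=\zeta_0$ and
\begin{align*}
&\sigma=\mathcal A(t,\varepsilon(u))+\int_0^t\mathcal B(t-s,\varepsilon(u(s)),\zeta(s))ds+\mathcal C(t,\varepsilon(\dot u))&&\text{in }\Omega,\\
&-\operatorname{Div}\sigma=f_0,\qquad\dot\zeta-\kappa\Delta\zeta+\partial I_{[0,1]}(\zeta)\ni\phi(E,\zeta)&&\text{in }\Omega,\\
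&\partial_\nu\zeta=0\ \text{ on }\partial\Omega,\qquad u=0\ \text{ on }\Gamma_1,\qquad\sigma\nu=f_2&&\text{on }\Gamma_2,\\
&\dot u_\nu\le g,\quad\sigma_\nu+p(w,\dot u_\nu)\le0,\quad(\dot u_\nu-g)(\sigma_\nu+p(w,\dot u_\nu))=0&&\text{on }\Gamma_3,\\
&-\sigma_\tau=\mu\,p(w,\dot u_\nu)\,n^*,\qquad\dot w=\alpha(t)\,p(w,\dot u_\nu)&&\text{on }\Gamma_3.
\end{align*}
\end{problem}

Let $V=\{v\in H^1(\Omega;\R^d):v=0\text{ on }\Gamma_1\}$ with the norm $\|\varepsilon(v)\|_2$. Let $K_V=\{v\in V:v_\nu\le g\text{ on }\Gamma_3\}$ and $W=L^2(\Gamma_3)$. As in \cite{Chu}, the weak form of Problem \ref{contact} is \eqref{sys} with
\begin{gather*}
\langle A(t,u),v\rangle=\int_\Omega\mathcal A(t,\varepsilon(u))\cdot\varepsilon(v),\qquad\langle f,v\rangle=\int_\Omega f_0\cdot v+\int_{\Gamma_2}f_2\cdot v,\\
j(t,w,u,v)=\int_{\Gamma_3}p(w,u_\nu)(v_\nu+\mu\,n^*(t)\cdot v_\tau),\qquad F(t,w,u)=\alpha(t)p(w,u_\nu),
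\end{gather*}
and with $B$ and $C$ defined like $A$. We make the following assumptions.
\begin{itemize}
\item[H(1):] $\mathcal A,\mathcal B,\mathcal C$ are measurable in $x$, continuous in $t$ and uniformly Lipschitz in $(\varepsilon,\zeta)$. Their values at $(\varepsilon,\zeta)=0$ are bounded by a fixed function in $L^2(\Omega)$.
\item[H(2):] $\mathcal C$ is strongly monotone in $\varepsilon$ with constant $m_{\mathcal C}$.
\item[H(3):] $p\ge0$, $p(0,0)=0$ and $|p(a_1,b_1)-p(a_2,b_2)|\le L_p(|a_1-a_2|+|b_1-b_2|)$.
\item[H(4):] $u_0\in V$, $g\ge0$, $\mu\in L^\infty(\Gamma_3)$ and $\alpha\in C(I;L^\infty(\Gamma_3))$. The unit vector $n^*$ is continuous in $t$, and $f_0,f_2$ are continuous in $t$ with values in $L^2$.
\item[H(5):] $m_{\mathcal C}>c_\gamma^2(1+\|\mu\|_{L^\infty})L_p$, where $c_\gamma$ is the norm of the trace map $V\to L^2(\Gamma_3;\R^d)$.
\end{itemize}

\begin{theorem}\label{t61}
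Under H(1)--H(5), Problem \ref{contact} with the source \eqref{source} has a unique weak solution, and Theorems \ref{t41}, \ref{t42} and \ref{t51}(i) apply to it. There are data satisfying H(1)--H(5) for which $\mathcal H^{d-1,s}(Z(\zeta(T)))=\infty$ for all $s>\frac12$.
\end{theorem}
\begin{proof}
Conditions H(L) and H(C) follow from H(1)--H(4), the Cauchy--Schwarz inequality and dominated convergence. The functional $j$ is linear in $v$. By H(3), it satisfies H(j) with $\alpha_1=c_\gamma^2(1+\|\mu\|_{L^\infty})L_p$, and with $\varpi$ a multiple of the modulus of continuity of $n^*$. So Theorem \ref{t31} applies.

For the last assertion take $\mathcal A\varepsilon=\mathcal C\varepsilon=\varepsilon$, $\mathcal B=0$, $f_0=f_2=0$ and $u_0=\e^Tu_*$, with $L_p$ small. Then $u=\e^{T-t}u_*$, $\sigma=0$ and $w=0$. Theorem \ref{t51}(ii) gives the claim.
\end{proof}

We finish with an example in which smooth, constant loads produce the critical singularity at the edge of the contact zone. Let $\Omega$ be the upper half of the disc $B_3\subset\R^2$. Let $\Gamma_1$ be its arc, $\Gamma_2=(-3,0]\times\{0\}$ and $\Gamma_3=(0,3)\times\{0\}$. Take $g=0$, $u_0=0$ and $\mathcal A\varepsilon=\mathcal C\varepsilon=\varepsilon$. The memory, friction and wear laws are arbitrary, subject to H(1)--H(5) and $\mathcal B(t,\varepsilon,1)=0$.

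The classical opening mode of fracture mechanics \cite{Ir}, for zero Poisson ratio, is
$$U=\sqrt\rho\,(3-\cos\theta)\big(\cos\tfrac\theta2,\sin\tfrac\theta2\big).$$
It satisfies $\operatorname{Div}\varepsilon(U)=0$. Its strain equals $\rho^{-1/2}\mathrm{Id}$ at $\theta=0$ and vanishes at $\theta=\pi$, and
$$\tfrac12|\varepsilon(U)|^2=h_1(\theta)/\rho,\qquad h_1=1-\sin^4(\theta/2),\qquad\Theta=(0,\pi).$$
Let $\chi\ge0$ be a smooth radial function which equals $1$ on $B_1$ and vanishes outside $B_2$. For $K>0$ put $\sigma^\circ=-K\varepsilon(\chi U)$, $f_0=-\operatorname{Div}\sigma^\circ$ and $f_2=\sigma^\circ\nu$. These loads are smooth and vanish in $B_1$.

\begin{theorem}\label{t62}
We have $1/\sqrt{50}\le G(h_1)\le3\pi/(32\sqrt2)$. In the example above, let $\lambda_w\le\lambda_D$ and $t\in(0,T]$, and put
$$K(t)=K(1-\e^{-t}),\qquad K_c=\frac{(\kappa\lambda_D)^{1/4}}{\sqrt{\lambda_EG(h_1)}}.$$
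\begin{itemize}
\item[(i)] Every limit $z$ in Theorem \ref{t42} satisfies $0\in Z(z)$ if $K(t)>K_c$, and $0\notin Z(z)$ if $K(t)<K_c$.
\item[(ii)] If $\mathcal B=0$, no passage to the limit is needed. Then $0\in Z(\zeta_\ell(t))$ for all small $\ell$ if $K(t)>K_c$, and for no $\ell$ if $K(t)<K_c$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\xi=\cos\theta$, so that $h_1=(3+2\xi-\xi^2)/4$. The positive function $c=(1-2\xi+2\xi^2)/10$ has $c'(0)=c'(\pi)=0$, and
\begin{align*}
200\,c\,(h_1-c''-c)&=(1-2\xi+2\xi^2)(5+10\xi+7\xi^2)\\
&=4+(1-3\xi^2)^2+3\xi^2(1+\xi)^2+2\xi^4\ge4.
\end{align*}
So $G(h_1)^2\ge1/50$. Conversely, test \eqref{ode} with $\varphi=1-\cos\theta$, for which $\varphi''+\varphi=1$. This gives
$$4\sqrt2\,G=2G\int_0^\pi\sqrt\varphi\le\int_0^\pi\Big(c+\frac{G^2\varphi}c\Big)\le\int_0^\pi h_1\varphi=\frac{3\pi}8.$$

The undamaged solution is $u^\circ=-K(t)\chi U$, $w^\circ=0$. Indeed, its stress is $\sigma^\circ$, and on $\Gamma_3$ we have $\dot u^\circ_\nu=0$, $p=0$, $\sigma^\circ_\tau=0$ and $\sigma^\circ_\nu=-K\chi\rho^{-1/2}\le0$. Hence $E^\circ(t)=\lambda_EK(t)^2h_1/\rho$ in $\Omega_1$. By the homogeneity of $G$, part (i) is Theorem \ref{t42}.

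If $\mathcal B=0$, then $u_\ell=u^\circ$. For $K(t)<K_c$ apply Theorem \ref{t41}(ii). For $K(t)>K_c$ choose $K'\in(K_c,K(t))$ and apply Theorem \ref{t41}(iii) with $h=\lambda_E(K')^2h_1$, $G_*=G_c$ and $r_0=0$. The left side of \eqref{low} vanishes for small $\ell$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AT} L. Ambrosio, V.M. Tortorelli, Approximation of functionals depending on jumps by elliptic functionals via $\Gamma$-convergence, Communications on Pure and Applied Mathematics, {\bf43}(1990), 999--1036.
\bibitem{BH} R.F. Bass, P. Hsu, Some potential theory for reflecting Brownian motion in H\"older and Lipschitz domains, Annals of Probability, {\bf19}(1991), 486--508.
\bibitem{BMR} G. Bouchitt\'e, A. Mielke, T. Roub\'{\i}\v{c}ek, A complete-damage problem at small strains, Zeitschrift f\"ur Angewandte Mathematik und Physik, {\bf60}(2009), 205--236.
\bibitem{BS} H. Brezis, W.A. Strauss, Semi-linear second-order elliptic equations in $L^1$, Journal of the Mathematical Society of Japan, {\bf25}(1973), 565--590.
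\bibitem{Ca} L.A. Caffarelli, The obstacle problem revisited, Journal of Fourier Analysis and Applications, {\bf4}(1998), 383--402.
\bibitem{Chu} X. Chu, T. Chen, N.J. Huang, Y.B. Xiao, A new class of differential quasivariational inequalities with an application to a quasistatic viscoelastic frictional contact problem, arXiv:2112.15286.
\bibitem{DP} J. D\'avila, A.C. Ponce, Hausdorff dimension of rupture sets and removable singularities, Comptes Rendus Math\'ematique, {\bf346}(2008), 27--32.
\bibitem{DPP} L. Dupaigne, A.C. Ponce, A. Porretta, Elliptic equations with vertical asymptotes in the nonlinear term, Journal d'Analyse Math\'ematique, {\bf98}(2006), 349--396.
\bibitem{FN95} M. Fr\'emond, B. Nedjar, Damage in concrete: the unilateral phenomenon, Nuclear Engineering and Design, {\bf156}(1995), 323--335.
\bibitem{FN96} M. Fr\'emond, B. Nedjar, Damage, gradient of damage and principle of virtual power, International Journal of Solids and Structures, {\bf33}(1996), 1083--1103.
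\bibitem{GOS} L. Gasi\'nski, A. Ochal, M. Shillor, Variational-hemivariational approach to a quasistatic viscoelastic problem with normal compliance, friction and material damage, Zeitschrift f\"ur Analysis und ihre Anwendungen, {\bf34}(2015), 251--275.
\bibitem{GLS} A.E. Giannakopoulos, T.C. Lindley, S. Suresh, Aspects of equivalence between contact mechanics and fracture mechanics: theoretical connections and a life-prediction methodology for fretting-fatigue, Acta Materialia, {\bf46}(1998), 2955--2968.
\bibitem{GS} P. Gyrya, L. Saloff-Coste, Neumann and Dirichlet Heat Kernels in Inner Uniform Domains, Ast\'erisque, {\bf336}(2011).
\bibitem{HJO} W. Han, M. Jureczka, A. Ochal, Numerical studies of a hemivariational inequality for a viscoelastic contact problem with damage, arXiv:1912.08022.
\bibitem{HK} C. Heinemann, C. Kraus, Complete damage in linear elastic materials: modeling, weak formulation and existence results, arXiv:1212.6406.
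\bibitem{Ir} G.R. Irwin, Analysis of stresses and strains near the end of a crack traversing a plate, Journal of Applied Mechanics, {\bf24}(1957), 361--364.
\bibitem{JL} H. Jiang, F. Lin, Zero set of Sobolev functions with negative power of integrability, Chinese Annals of Mathematics, Series B, {\bf25}(2004), 65--72.
\bibitem{Ku} K.L. Kuttler, Quasistatic evolution of damage in an elastic-viscoplastic material, Electronic Journal of Differential Equations, {\bf2005}(2005), No. 147, 1--25.
\bibitem{LRR} R. Lasarzik, E. Rocca, R. Rossi, Existence and weak-strong uniqueness for damage systems in viscoelasticity, arXiv:2409.00528.
\bibitem{LTWY} W. Li, Z. Tang, Z. Wu, C. Yang, A new partial differential nonlinear system containing quasivariational and parabolic variational inequalities and its application, arXiv:2601.00934.
\bibitem{LS} Z.H. Liu, M. Sofonea, Differential quasivariational inequalities in contact mechanics, Mathematics and Mechanics of Solids, {\bf24}(2019), 845--861.
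\bibitem{RR} E. Rocca, R. Rossi, A degenerating PDE system for phase transitions and damage, arXiv:1205.3578.
\bibitem{SM} P. Sicsic, J.-J. Marigo, From gradient damage laws to Griffith's theory of crack propagation, Journal of Elasticity, {\bf113}(2013), 55--74.
\bibitem{WZ} W. Wang, Z. Zhang, Fine structure of rupture set for semilinear elliptic equation with singular nonlinearity, arXiv:2411.16048.
\end{thebibliography}
\end{document}
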